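# Terminal Conditions Force a Convergence Rate: Horizon Lower Bounds for Stability-Constrained MDPs Using MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zanon, Gros and Palladino solve discounted Markov Decision Processes (MDPs) under a stability constraint by learning the cost of a Model Predictive Control (MPC) scheme with stabilizing terminal conditions. We show that, for quadratic costs, these conditions also impose a convergence rate which no choice of weights can relax. With a terminal point constraint and horizon $N$, the closed loop satisfies $V_N(s_k)\le 4\cos^{2k}(\frac{\pi}{N+1})V_N(s_0)$ for every linear plant, every convex constraint set and every feasible initial state. This rate is sharp. For a plant with $n$ states, the closed-loop poles stay at distance at least $c/(nN)$ from the unit circle, and this order is attained for every controllable single-input plant with $n<N$. Both bounds extend to a fixed terminal controller. For a given plant and terminal law, recovering an optimal policy with spectral radius $1-\delta$ therefore requires a horizon of order at least $1/\delta$.

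## 1 Introduction

The optimal policy of a discounted MDP need not be stabilizing. Building on [2], Zanon, Gros and Palladino [1] search among the policies of an undiscounted MPC scheme whose parameters satisfy the standard stability conditions. Their Theorem 6 states that this recovers the exact solution if the parametrization is rich enough. They leave open what is lost when it is not.

The closest results on the expressiveness of MPC are positive. A finite-horizon scheme reproduces the optimal policy, even with a wrong model, if its stage and terminal costs are arbitrary functions [3]. Extending [4], Zanon and Bemporad [5] match any stabilizing linear gain with a positive-definite quadratic cost, at any horizon. Their terminal controller is the gain to be matched. Without MPC, stabilizing gains with bounds on the discounted cost are designed in [6].

In learning, the target gain is unknown. The two nominal examples of [1] use a fixed terminal controller and a terminal point constraint, respectively, and either choice makes the set of admissible weights convex. In the first example the learned gain approaches its intended value only as the horizon grows, which is attributed in [1] to the terminal controller.

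We prove that this is a general obstruction and determine its size.

- Terminal conditions force an exponential rate which depends only on the horizon and on the poles of the terminal controller (Theorem 1). It holds on the whole feasible set, including where constraints are active. Stability itself is classical [7, 8], but the rates given by the usual Lyapunov argument depend on the plant and on the weights.
- In dimension $n$, with a terminal point constraint, the forced stability margin is at least of order $1/(nN)$. A similar bound holds with a terminal controller (Theorem 2).
- With a terminal point constraint, the first rate is exactly sharp and the second bound is sharp up to an absolute constant (Theorem 3).

The nearest precedent we know is in linear prediction, where Delsarte, Genin and Kamp [9] obtain a margin depending on the data length from the numerical range of a shift. Our Lemma 1 is the inequality of Haagerup and de la Harpe [10] in the nilpotent case, and follows from the circumscribed polygons of Gau and Wu [11] in general. The proof of Theorem 1 carries Berger's power inequality (see [12]) over to the nonlinear closed loop of constrained MPC. The proof of Theorem 2 uses a splitting suggested by Schur's algorithm [13] and an integration by parts known from the Kreiss matrix theorem [14]. We have not found Theorems 1–3 in the literature.

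Section 2 sets up the problem. Section 3 proves the two rate bounds, and Section 4 proves their sharpness. Section 5 applies them to stability-constrained MDPs and solves the first example of [1] exactly. Section 6 concludes.

## 2 Preliminaries

We consider the plant $s_+=As+Ba$, $s\in\mathbb R^n$, and the nominal MPC scheme with horizon $N\ge2$

$$
\begin{aligned}
V_N(s)=\min\ & x_N^\top Px_N+\sum_{k=0}^{N-1}\ell(x_k,u_k)\\
\text{s.t. }& x_0=s,\quad x_{k+1}=Ax_k+Bu_k,\quad (x_k,u_k)\in\mathbb Y,\quad x_N\in\mathbb X_{\rm f}.
\end{aligned}\tag{1}
$$

The policy applies the first optimal input. We omit the initial cost used in [1], since it does not affect the policy.

**Assumption 1.** The stage cost $\ell$ is a quadratic form in $(x,u)$ with matrix $H\succ0$, cross terms included. The sets $\mathbb Y$ and $\mathbb X_{\rm f}$ are closed, convex and contain the origin. One of the following holds.

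(a) *Terminal point constraint:* $\mathbb X_{\rm f}=\{0\}$.

(b) *Terminal controller:* $A_{\rm f}=A-BK_{\rm f}$ is Schur stable, every $x\in\mathbb X_{\rm f}$ satisfies $A_{\rm f}x\in\mathbb X_{\rm f}$ and $(x,-K_{\rm f}x)\in\mathbb Y$, and
$$x^\top Px\ge \ell(x,-K_{\rm f}x)+(A_{\rm f}x)^\top PA_{\rm f}x\qquad\text{for all }x.$$

In case (b), let $q(\zeta)=\prod_{i=1}^\nu(\zeta-\mu_i)$ be the minimal polynomial of $A_{\rm f}$. In case (a), let $q=1$ and $\nu=0$. We define

$$\tau=\sum_{i=1}^\nu\frac{1+|\mu_i|}{1-|\mu_i|},\qquad M=N+\tau .$$

Neither number depends on $H$ or $P$, and $\tau=0$ in case (a).

We write $|\cdot|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. The letters $c,C$ denote positive absolute constants which may change from line to line.

### 2.1 The Shift on Plans

A *plan* is a sequence $w=(x_0,u_0,\dots,x_N)$ which satisfies the dynamics, and also $x_N=0$ in case (a). Its initial state is free. We continue a plan beyond time $N$ by the terminal controller, or by zeros in case (a).

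Plans form a finite-dimensional vector space, on which the objective of (1) is a squared Hilbert norm $\|w\|^2$. We complexify this space when needed. Let $S$ be the linear map which discards the first stage of a plan. By Assumption 1, $S$ preserves the inequality constraints and

$$\|Sw\|\le\|w\|,\qquad S^Nq(S)=0. \tag{2}$$

The identity holds because $S^Nw$ is a trajectory of the terminal controller, on which $S$ acts as $A_{\rm f}$.

Put $\tilde q(\zeta)=\zeta^\nu q(1/\zeta)$, $b=q/\tilde q$ and $\Psi=\zeta^Nb$. Then $b$ and $\Psi$ are finite Blaschke products, and $\Psi(S)=0$. On the unit circle, the argument of $b$ increases with speed $|b'|=\sum_i(1-|\mu_i|^2)/|\zeta-\mu_i|^2$. The maximum principle gives

$$|b'|\le\tau,\qquad|\Psi'|\le M\qquad\text{for }|\zeta|\le1. \tag{3}$$

### 2.2 Closed-Loop Poles

When discussing poles, we drop the inequality constraints. In case (a) we keep $x_N=0$ and assume that it is feasible from every state. The closed loop is then linear, $s_+=Fs$. This is also the closed loop of (1) near the origin, whenever the inequality constraints are inactive there.

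Let $\mathcal Z$ be the space of plans with $x_0=0$. A plan is optimal for its own initial state exactly when it is orthogonal to $\mathcal Z$. Hence $z$ is an eigenvalue of $F$ if and only if there is a plan $e\neq0$ with

$$e\perp\mathcal Z,\qquad Se-ze\in\mathcal Z. \tag{4}$$

## 3 Convergence Rates Imposed by Terminal Conditions

### 3.1 A Rate Independent of the Plant and the Cost

We first bound the numerical range of the shift. We include a proof of this essentially known fact [10, 11].

**Lemma 1.** *Every complex plan satisfies $|\langle Sw,w\rangle|\le r\|w\|^2$, where $r=\cos\frac{\pi}{M+1}$.*

**Proof.** Let $\psi=\zeta\Psi$ and $|\alpha|=1$. The solutions $\zeta_j$ of $\psi=\alpha$ are simple and lie on the unit circle. Partial fractions give

$$\sum_j\frac{c_j}{1-\bar\zeta_j\zeta}=\frac1{1-\bar\alpha\psi}=1+\frac{\bar\alpha\,\zeta\Psi}{1-\bar\alpha\psi},\qquad c_j=\frac1{|\psi'(\zeta_j)|}.$$

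Setting $\zeta=0$ gives $\sum_jc_j=1$. We evaluate this identity at $S$ three times: as it stands, after subtracting $1$ and dividing by $\zeta$, and after multiplying by $\zeta$. With $R_j=(I-\bar\zeta_jS)^{-1}$, we obtain

$$\sum_jc_jR_j=I,\qquad\sum_jc_j\bar\zeta_jR_j=0,\qquad\sum_jc_j\zeta_j(R_j-I)=S.$$

The operators $E_j=c_j(R_j+R_j^*-I)=c_jR_j^*(I-S^*S)R_j$ are positive semidefinite by (2). They satisfy $\sum_jE_j=I$ and $\sum_j\zeta_jE_j=S$. For $\|w\|=1$, the number $\langle Sw,w\rangle$ is therefore a convex combination of the $\zeta_j$.

Let $\vartheta=\pi/(M+1)$. The argument of $\psi$ has speed at most $M+1$, so the $\zeta_j$ are separated by angles of at least $2\vartheta$. Given $\varphi$, choose $\alpha=\psi(e^{\mathrm i(\varphi+\vartheta)})$. Then no $\zeta_j$ has argument in $(\varphi-\vartheta,\varphi+\vartheta)$, and so $\operatorname{Re}e^{-\mathrm i\varphi}\langle Sw,w\rangle\le\cos\vartheta$. Since $\varphi$ is arbitrary, the claim follows. ∎

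**Theorem 1.** *Under Assumption 1, the closed loop of (1) satisfies, from every feasible $s_0$ and for all $k\ge0$,*

$$V_N(s_k)\le4\cos^{2k}\!\Big(\frac{\pi}{N+\tau+1}\Big)\,V_N(s_0).$$

*In particular, $\rho(F)\le\cos\frac{\pi}{N+\tau+1}$.*

**Proof.** Let $w^k$ be the optimal plan at $s_k$. The plan $w^{k+1}$ has minimal norm in a convex set which contains $Sw^k$. Therefore

$$\|w^{k+1}\|^2\le\langle Sw^k,w^{k+1}\rangle. \tag{5}$$

Let $(y_k)$ be a finitely supported sequence of real plans. Applying Lemma 1 to $\sum_ky_k\zeta^k$ and using Parseval's identity on the unit circle, we get

$$\sum_k\langle Sy_k,y_{k+1}\rangle\le r\sum_k\|y_k\|^2. \tag{6}$$

Fix $K\ge1$. Take $y_k=r^{-k}w^k$ for $0\le k<K$, $y_K=\frac12r^{-K}w^K$, and $y_k=0$ otherwise. With $v_k=r^{-2k}\|w^k\|^2$, inequalities (5) and (6) give

$$\sum_{k=1}^{K-1}v_k+\frac{v_K}2\le\sum_{k=0}^{K-1}v_k+\frac{v_K}4 .$$

Hence $v_K\le4v_0$. The last claim follows from $V_N(s)\ge\lambda_{\min}(H)|s|^2$. ∎

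### 3.2 The Role of the State Dimension

Theorem 1 gives a margin of order $1/N^2$. When the horizon is long compared with the dimension, the margin is much larger.

**Theorem 2.** *Under Assumption 1, for any number of inputs,*

$$1-\rho(F)\ge\frac{c}{n\,(1+\tau)\,(N+\tau)}.$$

The proof studies the plan $Se-ze$ in (4), which is the correction made by replanning. A pole near the unit circle requires the energy of this correction to concentrate on a short frequency band. We show that the dimension limits this concentration.

**Proof.** Put $\kappa=1+2\tau$ and $\eta=8n/N$. Theorem 1 gives $1-\rho(F)\ge2/(M+1)^2$, which suffices if $N<16n\kappa$. We may thus assume that $\kappa\eta\le1/2$, and in particular that $M\le2N$.

*Step 1: reduction to full actuation.* Remove the dynamics and use the stage cost

$$\ell_\varepsilon(x,x_+)=\min_u\ \ell(x,u)+\varepsilon^{-1}|x_+-Ax-Bu|^2 .$$

This is a scheme for the plant $x_+=u$ with a positive-definite stage cost. It has the same $n$, $N$, $P$ and $A_{\rm f}$, and it satisfies Assumption 1 because $\ell_\varepsilon(x,A_{\rm f}x)\le\ell(x,-K_{\rm f}x)$. As $\varepsilon\to0$, its closed-loop matrix tends to $F$, by convergence of the quadratic penalty method.

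It therefore suffices to treat plans which are sequences of states, with a stage cost $\ell(x,x_+)$ whose matrix $H\succ0$ has $n\times n$ blocks $H_{ij}$.

Let $z$ be an eigenvalue of $F$. We may assume that $1-|z|\le1/(2M)$. Take $e$ as in (4) and put $d=Se-ze$. Since $d\perp e$, (2) gives $\|d\|^2\le(1-|z|^2)\|e\|^2$. The theorem will follow from

$$\|e\|^2\le Cn\kappa M\|d\|^2. \tag{7}$$

*Step 2: the spectral density of $d$.* For $|\zeta|=1$, define

$$\Phi=H_{11}+H_{22}+\zeta^{-1}H_{12}+\zeta H_{21}\succ0,\qquad\hat d=\sum_{k\ge1}d_k\zeta^k,\qquad\omega=\hat d^*\Phi\hat d .$$

Integrals are taken with respect to the normalized arc length $m$. Since $d_0=0$,

$$\Omega:=\int\omega=\sum_{k\ge0}\ell(d_k,d_{k+1})\le\|d\|^2 .$$

Optimality of $e$ gives $H_{21}e_{k-1}+(H_{11}+H_{22})e_k+H_{12}e_{k+1}=0$ for $1\le k\le N-1$. The sequence $d_k=e_{k+1}-ze_k$ satisfies the same equation for $1\le k\le N-2$. Consequently,

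$$\Phi\hat d=\alpha+\zeta^{N-1}\beta(\zeta), \tag{8}$$

where $\alpha$ is a constant vector and $\beta$ is analytic in the disc. The tail of $d$ is annihilated by $q$, so $\tilde q\hat d$ is a polynomial of degree at most $N+\nu-1$. Hence $\tilde q\beta$ is a polynomial of degree at most $\nu+1$.

Consider the real function $h=\beta^*\Phi^{-1}\beta-\alpha^*\Phi^{-1}\alpha$. By (8),

$$h=\zeta^{N-1}\hat d^*\beta-\alpha^*\hat d=\omega-2\operatorname{Re}\alpha^*\hat d .$$

The last expression shows that $\int h=\Omega$. The middle one shows that $|\tilde q|^2h$ contains no power of $\zeta$ below $-\nu$. Being real, it is a trigonometric polynomial of degree at most $\nu$.

It follows that $bh$ is a polynomial of degree at most $2\nu$ divided by $\tilde q^2$. Such functions form the model space of $\chi=\zeta b^2$, whose reproducing kernel is $(1-\overline{\chi(\zeta')}\chi(\zeta))/(1-\bar\zeta'\zeta)$ [15]. On the circle this kernel is bounded by $\max|\chi'|\le\kappa$, so

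$$\max|h|\le\kappa\int|h|. \tag{9}$$

(In case (a), $h$ is simply the constant $\Omega$.)

*Step 3: the density cannot concentrate.* Put

$$\Sigma=\beta^*\Phi^{-1}\beta+\alpha^*\Phi^{-1}\alpha,\qquad g=2\alpha^*\Phi^{-1}\beta/\Sigma,$$

with $g=0$ if $\alpha=0$. Then $|g|\le1$ and $\Sigma\ge|h|$, so (8) gives

$$\omega=\Sigma\,\big(1+\operatorname{Re}\zeta^{N-1}g\big)\ge|h|\,\big(1+\operatorname{Re}\zeta^{N-1}g\big). \tag{10}$$

A nonconstant quotient of real trigonometric polynomials of degree at most $p$ takes each value at most $2p$ times. If it is bounded by $1$, its total variation is thus at most $4p$.

Multiplying the numerator and denominator of $g$ by $|\tilde q|^2\det\Phi$ shows that this applies to $\operatorname{Re}g$ and $\operatorname{Im}g$, with $p=n+\nu\le2n$. After scaling, it applies to $h$ with $p=\nu\le n$. So $|h|g$ has total variation at most $20n\max|h|$. Integration by parts gives, for every arc $I$,

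$$\Big|\int_I\zeta^{N-1}|h|g\Big|\le\frac{2+20n}{2\pi(N-1)}\max|h|\le\eta\max|h| .$$

By (10), $\int_I\omega\ge\int_I|h|-\eta\max|h|$. We use this inequality twice. On the whole circle, together with (9) and $\kappa\eta\le1/2$, it gives $\max|h|\le2\kappa\Omega$. On the complement of an arc $I$, together with $\int\omega=\int h\le\int|h|$, it gives

$$\int_I\omega\le\int_I|h|+\eta\max|h|\le2\kappa\Omega\,\big(m(I)+\eta\big). \tag{11}$$

*Step 4: recovering $e$ from $d$.* By (3), $|\Psi(z)|\ge1/2$. Since $\Psi(S)=0$, we have $e=G(S)d$, where

$$G(\zeta)=\frac{1-\Psi(\zeta)/\Psi(z)}{\zeta-z},\qquad|G(\zeta)|\le\min\Big\{2M,\frac3{|\zeta-z|}\Big\}\quad\text{for }|\zeta|\le1.$$

Thus $e$ is the restriction to $k\ge0$ of the two-sided sequence with transform $G(\bar\zeta)\hat d(\zeta)$. Stage costs are nonnegative, so

$$\sum_{k\ge0}\ell(e_k,e_{k+1})\le\int\min\Big\{4M^2,\frac9{|\bar\zeta-z|^2}\Big\}\,\omega .$$

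The minimum has integral at most $CM$, and its superlevel sets are arcs. Integrating (11) over the levels bounds the right-hand side by $2\kappa\Omega(CM+4M^2\eta)\le Cn\kappa M\|d\|^2$. This proves (7) in case (a).

In case (b), $\|w\|^2$ is the infinite sum of the stage costs plus $x_N^*Dx_N$. Here $D$ is the difference between $P$ and the cost matrix of the terminal controller, and $D\succeq A_{\rm f}^\top DA_{\rm f}\succeq0$. So $A_{\rm f}$ is a contraction for the seminorm defined by $D$.

Define $G_0$ as $G$, with $b$ in place of $\Psi$. Then $e_N=G_0(A_{\rm f})d_N$, and $|G_0|\le2\tau$ on the disc by (3). Von Neumann's inequality bounds an analytic function of a contraction by its maximum on the disc. Hence $e_N^*De_N\le4\tau^2\|d\|^2\le2\kappa M\|d\|^2$, which completes (7). ∎

## 4 Sharpness of the Bounds

In this section we consider case (a) and a controllable single-input plant of order $n<N$. Define

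$$\bar\rho(n,N)=\sup_{H\succ0}\rho(F).$$

All such plants are equivalent under a change of state coordinates and a preliminary feedback. These operations preserve the class of stage costs, so $\bar\rho(n,N)$ is the same for every plant.

We may also use a semidefinite $H$, provided that the cost is positive on $\mathcal Z\setminus\{0\}$. Indeed, $F$ is continuous at such an $H$.

**Theorem 3.** *For all $1\le n<N$,*

$$\frac c{nN}\le1-\bar\rho(n,N)\le\frac C{nN},\qquad\bar\rho(N-1,N)=\cos\frac\pi{N+1}.$$

Theorems 1 and 2 bound $\bar\rho$ from above. The rest of this section constructs costs which produce slow poles.

### 4.1 Shift Registers

Consider the plant with state $(\xi_k,\dots,\xi_{k+n-1})$ and input $\xi_{k+n}$. A plan is a vector $(\xi_0,\dots,\xi_{N-1})$ continued by zeros.

Let $n=N-1$ and $\vartheta=\pi/(N+1)$. Take the stage cost $y_k^2$, where

$$y_k=\sum_{j=0}^n\cos((j+1)\vartheta)\,\xi_{k+j}.$$

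The map $\xi\mapsto y$ is triangular and invertible. It identifies the plans with Euclidean $\mathbb R^N$, and $S$ with the truncated shift. The space $\mathcal Z$ is then spanned by the vector $(\cos((k+1)\vartheta))_k$. The vector $e_k=\sin((k+1)\vartheta)$ is orthogonal to it by symmetry, and

$$(Se)_k-\cos\vartheta\;e_k=\sin\vartheta\,\cos((k+1)\vartheta),\qquad0\le k<N .$$

By (4), $\cos\vartheta$ is a pole. This proves the equality in Theorem 3.

We also record two elementary facts:

$$\bar\rho(1,N)\ge1-\frac1N,\qquad\bar\rho(n+1,N+1)\ge\bar\rho(n,N). \tag{12}$$

For the first, the cost $(\xi_{k+1}-\xi_k)^2$ makes the optimal plan a straight line. For the second, add one older entry to the register and ignore it in the cost. The additional last stage costs nothing, so the optimization problem is unchanged and the old poles persist.

### 4.2 A Bank of Oscillators

Let $n$ be even. The vectors $(\lambda^k)_{k=0}^{N-1}/\sqrt N$ with $\lambda^N=-1$ form an orthonormal basis, and we write $\hat f(\lambda)=\sum_{k=0}^{N-1}f_k\lambda^{-k}$. Let

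$$\Lambda=\{e^{\pm\mathrm i\pi j/N}:\ j=1,3,\dots,n-1\}.$$

The plant has states $x_\lambda$, $\lambda\in\Lambda$, with $x_{\bar\lambda}=\bar x_\lambda$ and dynamics $x_\lambda^+=\lambda x_\lambda+u$. It is real, controllable and of order $n$. Plans correspond to input vectors $u\in\mathbb R^N$ through

$$x_{\lambda,k}=-\sum_{i=k}^{N-1}\lambda^{k-1-i}u_i .$$

Thus $\mathcal Z=\{u:\hat u=0\text{ on }\Lambda\}$. Let $\Pi$ be the Euclidean orthogonal projection onto $\mathcal Z$. Define

$$(Tu)_k=\frac1N\sum_{i=k}^{N-1}\phi_{i-k}u_i,\qquad\phi_j=\cos\frac{\pi(j+1/2)}N,\qquad\sigma=\frac{N-n}{nN}.$$

For $\lambda=e^{\mathrm i\pi/N}$ we have $(Tu)_k=-\operatorname{Re}(\lambda^{1/2}x_{\lambda,k})/N$, which is a fixed linear function of the state. For $\varepsilon>0$, the objective

$$|u|^2+\frac\varepsilon\sigma|Tu|^2 \tag{13}$$

therefore comes from an admissible stage cost. It penalizes the input and the slowest oscillator.

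For $f\in\mathbb R^N$, with $\Delta$ the forward difference, put

$$J(f)=f_0+f_{N-1},\qquad[f]=\max_k|f_k|+N\max_k|\Delta f_k|+N\sum_k|\Delta^2f_k| .$$

All constants implied by $O(\cdot)$ in this subsection are absolute.

**Lemma 2.**

1. *$(\Pi f)_0=\frac12n\sigma J(f)+O(\sigma[f])$ and $|\Pi f|\le C\sqrt{N\sigma}\,\big(|J(f)|+[f]/n\big)$.*
2. *$[T^\top Tu]\le\frac CN\sum_k|u_k|$.*
3. *If $v_k=(1-\delta/N)^k$ with $0\le\delta\le1$, then $[v]\le3$ and $J(T^\top Tv)=-\frac\delta{2\pi^2}+O(\frac1N+\delta^2)$.*

**Proof.** 1. A root $\lambda\notin\Lambda$ of $\lambda^N=-1$ equals $e^{\pm\mathrm i\pi j/N}$ with $j$ odd and $n<j\le N$. Then $|1-\lambda|\ge2j/N$, and so

$$\sum_{\lambda\notin\Lambda}|1-\lambda|^{-2}\le\frac{N^2}4\min\Big\{\frac{N-n}{n^2},\frac1n\Big\}\le\frac{N^2\sigma}2,\qquad\sum_{\lambda\notin\Lambda}|1-\lambda|^{-4}\le\frac{N^4\sigma}{n^2}.$$

The constant vector $\mathbf 1$ has transform $2/(1-\bar\lambda)$, whose real part is $1$. Hence $(\Pi\mathbf 1)_0=(N-n)/N=n\sigma$ and $|\Pi\mathbf 1|^2\le2N\sigma$.

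Extend $\tilde f=f-\frac12J(f)\mathbf 1$ by $\tilde f_{k+N}=-\tilde f_k$. Then $\tilde f_N=\tilde f_{N-1}$, so $N$ consecutive second differences have absolute sum at most $2[f]/N$. The transform of $\tilde f$ is therefore bounded by $2[f]/(N|1-\lambda|^2)$. Fourier inversion gives $|(\Pi\tilde f)_0|\le\sigma[f]$, and Parseval's identity gives $|\Pi\tilde f|\le2[f]\sqrt{N\sigma}/n$.

2. Let $y=Tu$, $g=T^\top y$ and $\bar u=\frac1N\sum_k|u_k|$. We have $|\phi|\le1$, $|\Delta\phi|\le\pi/N$ and $|\Delta^2\phi|\le\pi^2/N^2$. Therefore $|y_k|\le\bar u$, $|g_k|\le\bar u$ and $N|\Delta y_k|\le|u_k|+\pi\bar u$. The claim now follows from

$$N\Delta g_i=\phi_0y_{i+1}+\sum_{k\le i}\Delta\phi_{i-k}\,y_k,\qquad N\Delta^2g_i=\phi_0\Delta y_{i+1}+\Delta\phi_0\,y_{i+1}+\sum_{k\le i}\Delta^2\phi_{i-k}\,y_k .$$

3. The bound on $[v]$ is immediate. The first entry of $T^\top Tv$ is $O(1/N)$, and the last one is

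$$\frac1{N^2}\sum_{0\le j\le i<N}\phi_i\phi_j\,v_{N-1-i+j}.$$

Substitute $v_p=1-p\delta/N+O(\delta^2)$. Since $\sum_j\phi_j=0$, we have $\sum_{j\le i}\phi_i\phi_j=\frac12\sum_j\phi_j^2\le N/2$. Up to $O(1/N+\delta^2)$, only the term $\delta N^{-3}\sum_{j\le i}(i-j)\phi_i\phi_j$ remains. With error $O(1/N)$, this is a Riemann sum for

$$\delta\int_0^1\!\!\int_0^x(x-y)\cos\pi x\,\cos\pi y\;dy\,dx=-\frac\delta{2\pi^2}.\qquad∎$$

**End of the proof of Theorem 3.** For $z>0$, let $v=(z^k)_{k=0}^{N-1}$. The initial state of this plan is $s_\lambda=(1+z^N)/(z-\lambda)\ne0$. Let $u=u(z)$ be the optimal plan from this state, that is, the minimizer of (13) over $v+\mathcal Z$. The next state satisfies

$$s_\lambda^+-zs_\lambda=u_0(z)-1-z^N\qquad\text{for all }\lambda\in\Lambda .$$

Every positive root of $1+z^N-u_0(z)$ is therefore a pole. Since $u$ depends linearly on $v$, this is a monic polynomial of degree $N$. Consequently, if $u_0(z)>2$ for some $z\in(0,1)$, there is a real pole larger than $z$.

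Let $t\ge1$ and $n\ge t^2$, and take $z=1-\delta/N$ with $\delta=t/n$. Put $g=T^\top Tu$. Feasibility and optimality of $u$ read

$$u=v-\Pi v+\Pi u,\qquad\Pi u=-\frac\varepsilon\sigma\Pi g. \tag{14}$$

Let $X=nJ(g)$ and $Y=|u|/\sqrt N$. Lemma 2 gives $[g]\le CY$, and hence

$$|\Pi u|\le\frac{C\varepsilon}n\sqrt{N/\sigma}\,\big(|X|+Y\big). \tag{15}$$

Since $|v-\Pi v|\le\sqrt N$ and $n^2\sigma\ge1/2$, it follows that

$$Y\le1+C\varepsilon\big(|X|+Y\big). \tag{16}$$

Let $h=T^\top T(1,0,\dots,0,1)^\top$, so that $J(g)=h^\top u$. By (14),

$$J(g)=J(T^\top Tv)-(\Pi h)^\top\Pi v+(\Pi h)^\top\Pi u .$$

Lemma 2 gives $[h]\le C/N$, $|\Pi h|\le C\sqrt{\sigma/N}$ and $|\Pi v|\le C\sqrt{N\sigma}$. We multiply the identity by $n$ and use part 3 of the lemma, (15), $n\sigma\le1$ and $n\delta^2\le1$. This yields

$$\Big|X+\frac t{2\pi^2}\Big|\le C+C\varepsilon\big(|X|+Y\big). \tag{17}$$

For $\varepsilon$ below an absolute constant, (16) and (17) imply $|X|+Y\le Ct$. Substituting back, we get $Y\le1+C\varepsilon t$ and $X\le-t/(2\pi^2)+C+C\varepsilon t$. By (14) and part 1 of the lemma,

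$$u_0=1-(\Pi v)_0-\frac\varepsilon2X+O(\varepsilon Y)\ \ge\ \frac{\varepsilon t}{4\pi^2}-C\varepsilon^2t-C .$$

Fix $\varepsilon$ small and then $t$ large, both absolute, so that the right-hand side exceeds $2$. We have shown that $\bar\rho(n,N)\ge1-t/(nN)$ for all even $n$ with $t^2\le n<N$.

For odd $n\ge t^2+1$, (12) gives $\bar\rho(n,N)\ge\bar\rho(n-1,N-1)\ge1-4t/(nN)$. For $n<t^2+1$, it gives

$$1-\bar\rho(n,N)\le\frac1{N-n+1}\le\frac nN\le\frac{(t^2+1)^2}{nN}.\qquad∎$$

## 5 Consequences for Stability-Constrained MDPs

### 5.1 The Horizon Needed for Exact Recovery

Theorems 1 and 2 hold for all admissible weights, so they apply to any learning algorithm.

**Corollary 1.** *Let the optimal gain $K_\star$ of a discounted LQR problem satisfy $\rho(A-BK_\star)=1-\delta$, with $0<\delta<1$. Suppose that a scheme satisfying Assumption 1, with inequality constraints inactive near the origin, delivers this gain there. Then*

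$$N+\tau\ \ge\ \max\Big\{\frac\pi{\arccos(1-\delta)}-1,\ \frac c{n(1+\tau)\delta}\Big\}.$$

**Proof.** We have $F=A-BK_\star$. Apply Theorems 1 and 2. ∎

By [5, Theorem 4], every stabilizing gain is the LQR gain of some positive-definite stage cost. Applied to $(\sqrt\gamma A,\sqrt\gamma B)$, this shows that every stabilizing gain is also optimal for some discounted problem, for any $\gamma\in(0,1)$. This has two consequences.

First, on a controllable plant with a fixed terminal law, no finite horizon recovers all stable optimal policies. Second, the slow gains of Theorem 3 are themselves optimal for discounted problems. So in case (a), the bound of Corollary 1 cannot be improved as a function of $n$ and $\delta$, apart from a constant factor.

### 5.2 The Scalar LQR Example

The first experiment of [1] uses the plant $s_+=2s+a$, the MDP stage cost $s^2+a^2$ and the terminal gain $K_{\rm f}=1.2$. For this plant we can determine the limit exactly.

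**Proposition 1.** *Let $\mu=2-K_{\rm f}\in[0,1)$, so that $\tau=(1+\mu)/(1-\mu)$. As $(H,P)$ ranges over all weights allowed by Assumption 1(b), the nonnegative closed-loop poles fill exactly the interval $[0,\,1-1/(N+\tau))$.*

**Proof.** After scaling, the stage cost is $(x_+-hx)^2+tx^2$ with $t>0$. The terminal condition is $(1-\mu^2)P\ge t+(h-\mu)^2$. Let $z_k$ be the pole for horizon $k$. The Riccati recursion gives

$$z_1=\frac h{1+P},\qquad z_{k+1}=\frac h{1+t+h^2-hz_k},$$

with positive denominators. If $h\le0$, then $z_N\le0$. If $h>0$, then $1+h^2\ge2h$ yields

$$z_1<\frac{h(1-\mu^2)}{1-2\mu h+h^2}\le\frac{1+\mu}2=1-\frac1{1+\tau},\qquad z_{k+1}<\frac1{2-z_k}.$$

By induction, $z_N<1-1/(N+\tau)$.

All these inequalities become equalities in the limit $t\to0$, with $h=1$ and the smallest admissible $P$. The choice $h=0$ gives $z_N=0$. The admissible weights form a connected set, so all intermediate values occur. ∎

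A pole $z\in[-1,1]$ has discounted cost $p(z)s^2$, where

$$p(z)=\frac{1+(2-z)^2}{1-\gamma z^2},\qquad p'(z)=\frac{2\big(\gamma z(5-2z)-(2-z)\big)}{(1-\gamma z^2)^2}.$$

The function $(2-z)/(z(5-2z))$ decreases from $\infty$ to $1/3$ on $(0,1]$. For $\gamma>1/3$, the optimal pole is the point where it equals $\gamma$. By Proposition 1, the optimal policy is representable if and only if

$$\gamma>\frac{M(M+1)}{(M-1)(3M+2)}.$$

For fixed $\gamma<1/3$, the infimum of the cost coefficient over MPC policies exceeds its infimum over stabilizing linear policies by

$$p\Big(1-\frac1M\Big)-p(1)=\frac{2(1-3\gamma)}{(1-\gamma)^2M}+O(M^{-2}).$$

For $K_{\rm f}=1.2$ we have $\tau=9$. Every learned gain thus exceeds $1+1/(N+9)$, which is the exact limit behind the horizon dependence observed in [1]. At $N=40$, the optimal policy is stable but not representable for $1/3<\gamma\le2450/7152\approx0.3426$.

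### 5.3 Scope of the Obstruction

**Smooth nonlinear schemes.** Consider case (a) with a $C^2$ model and a $C^2$ stage cost, both vanishing at the origin. Suppose that the cost is bounded below by a positive-definite quadratic form, that the linearized model is controllable in $N$ steps, and that the inequality constraints are inactive near the origin.

The implicit function theorem gives a locally unique $C^1$ branch of Karush–Kuhn–Tucker points through the zero solution. The lower bound on the cost forces global minimizers to have size $O(|s|)$, so they lie on this branch. The multipliers vanish at $s=0$, so the derivative of the branch solves the linear-quadratic problem with $H=\frac12\nabla^2\ell(0,0)$. Our pole bounds therefore hold for the Jacobian of the nonlinear closed loop.

**Nonsmooth costs.** Convexity of the cost alone does not force a rate. For the scalar plant and any $|z|<1$, take $\ell=|x_+-zx|+\varepsilon|x|$ with $0<\varepsilon<1-|z|$, and a terminal point constraint. The value functions are $c_k|x|$, with $c_1=|z|+\varepsilon<1$ and $c_{k+1}=\varepsilon+|z|c_k<1$. Hence the closed loop is $s_+=zs$ for every $N\ge2$. This is the idle behaviour known in MPC based on linear programming [16].

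**Adaptive terminal controllers.** Updating $K_{\rm f}$ during learning, as suggested in [1], avoids the obstruction by letting $\tau$ grow. Corollary 1 shows that, at a fixed horizon and with quadratic costs, $\tau$ must grow without bound in order to approach the stability boundary.

## 6 Conclusions

With quadratic costs and a fixed terminal law, the MPC formulation of a stability-constrained MDP also constrains the convergence rate. For a terminal point constraint, the slowest possible rate over all plants is exactly $\cos(\pi/(N+1))$. For each controllable single-input plant of order $n<N$, the smallest possible margin has order $1/(nN)$. These bounds limit the optimal policies that any learning method can recover, and they also give a convergence guarantee which survives any admissible retuning of the weights. We have not determined the optimal dependence on $\tau$ in Theorem 2, nor the corresponding limits for robust and stochastic schemes.
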